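\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Y{\mathcal{Y}}
\def\Z{\mathcal{Z}}
\def\T{\mathcal{T}}
\def\X{\mathcal{X}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\Ent{\mathrm{Ent}}

\begin{document}

\title{Distribution Estimation under Interval Privacy: Necessary and Sufficient Conditions for Arbitrary Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under interval privacy, a respondent is shown a random partition of the data domain and discloses only the range that contains the private value. The nonparametric maximum likelihood estimator (NPMLE) of the population distribution is known to be consistent under structural assumptions on the ranges. We remove these assumptions. For every measurable mechanism with countably many ranges and every population, we determine the almost sure limit points of the approximate maximizers of the likelihood. They are the solutions of a deterministic concave problem over an enlarged model. This yields a necessary and sufficient condition for uniform consistency of all approximate maximizers, and equally for uniform consistency of the exact NPMLE when a vanishing fraction of arbitrary reports is added. For mechanisms of zero combinatorial entropy, the condition reduces to an explicit envelope property. For finite mechanisms whose ranges have positive probability, zero entropy is necessary and sufficient for the NPMLE to estimate the respondents' privacy coverages. We also give a resolvable mechanism for which an arbitrarily small smooth change in the distribution of the questions turns a consistent NPMLE into an inconsistent one.
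\end{abstract}

\begin{IEEEkeywords}
consistency, entropy, interval privacy, nonparametric maximum likelihood, privacy coverage, random partition.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

A survey can learn about a population without learning the value held by any one person. In the interval privacy framework of Ding and Ding~\cite{DD}, a collector, Bob, shows a data owner, Alice, a randomly generated partition of the data domain, and Alice names the range in which her value lies. The ranges may be arbitrary Borel sets. Some freedom of this kind is needed, because partitions into ordinary intervals cannot both guarantee each individual a fixed level of privacy and identify the tails of the population~\cite[Sec.~III-C]{DD}.

Bob then has to recover the population distribution from the collected ranges. The main guarantee in~\cite{DD}, its Theorem~7, states that the nonparametric maximum likelihood estimator (NPMLE) is uniformly consistent if the population distribution is continuous and the mechanism meets two conditions, named Resolvability and Monotonicity. The most general other result on random partitions that we know is due to van der Vaart and Wellner~\cite{VW}. It gives consistency for the law of the reports when all ranges belong to a Vapnik--Chervonenkis (VC) class. Both results give sufficient conditions only, and neither describes the estimator when its conditions fail.

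This paper treats all mechanisms at once. The starting point is that the likelihood sees only finitely many questions at a time. It may therefore place mass on values that change with the sample size and that, in the limit, agree with more reports than any actual respondent can. We call such a limit a \textit{phantom}. Once phantoms are added to the model, maximizing the expected log-likelihood describes the large-sample behavior exactly.

We make three contributions.
\begin{itemize}
\item We determine the almost sure limit points of approximate NPMLEs (Theorem~\ref{thm_limit}) and deduce a necessary and sufficient condition for uniform consistency (Theorem~\ref{thm_cons}). The only assumption on the mechanism is measurability. The number of ranges may be infinite, and the population may have atoms.

\item We give an Entropy condition under which consistency is equivalent to an explicit Envelope condition (Theorem~\ref{thm_zero}). This special case contains Theorem~7 of~\cite{DD} and, on standard Borel spaces, the result of~\cite{VW}. For finite mechanisms with ranges of positive probability, the Entropy condition holds if and only if the NPMLE estimates the individual privacy coverages consistently, and the entropy rate bounds the limiting error (Theorem~\ref{thm_cover}).

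\item We evaluate the general criterion for a resolvable mechanism of positive entropy (Proposition~\ref{prop_ring}). Its NPMLE is consistent for one distribution of the questions and inconsistent for equivalent, arbitrarily close ones. Hence no condition that depends only on the population, the ranges, and the null sets of the question distribution can be both necessary and sufficient.
\end{itemize}

Section~\ref{sec_form} sets up the problem and defines phantoms. Section~\ref{sec_theory} states the general results, and Section~\ref{sec_case} works out the example. Section~\ref{sec_lit} discusses earlier work and the ideas taken from it. Section~\ref{sec_con} closes the paper, and the Appendix contains all proofs.

\section{Range Data and Phantom Respondents}\label{sec_form}

\subsection{Notation}

The private value $Y$ lies in a Borel set $\Y\subseteq\R$ and has distribution $F_Y$. We use the same letter for a distribution on $\Y$ and for its distribution function, and $\|\cdot\|_\infty$ is the supremum norm. We write $[1:n]=\{1,\ldots,n\}$ and $\lambda f=\int f\,d\lambda$.

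\begin{definition}[General Mechanism]\label{def_mech}
A mechanism consists of a question $T$, independent of $Y$ and with law $Q$ on a standard Borel space $\T$, and a Borel map $I:\T\times\Y\to\N=\{1,2,\ldots\}$. The ranges of the question $t$ are $R_t^{(i)}=\{y: I(t,y)=i\}$. The report is $Z=(T,I(T,Y))$, an element of $\Z=\T\times\N$.
\end{definition}

The extended interval mechanisms of~\cite{DD} are those with $\T=\R^q$ and with $I$ taking values in a finite set $[1:m]$. For $z=(t,i)$, put $S_z=R_t^{(i)}$, $p_F(z)=F(S_z)$, and $p_0=p_{F_Y}$. The number $p_0(z)$ is the \textit{individual privacy coverage} of the report $z$. If $\nu$ is the product of $Q$ and the counting measure, the law $P$ of $Z$ has density $p_0$ with respect to $\nu$. We measure the observable difference between $F$ and $F_Y$ by
\[
d(F,F_Y)=\int|p_F-p_0|\,d\nu=\E\sum_i\bigl|F(R_T^{(i)})-F_Y(R_T^{(i)})\bigr|.
\]

Let $Z_1,Z_2,\ldots$ be i.i.d.\ reports with questions $T_1,T_2,\ldots$, and let $P_n$ be the empirical measure of the first $n$ reports. The log-likelihood is $\psi_n(F)=P_n\log p_F$. It depends only on the masses of finitely many sets, so it attains a finite maximum over the distributions on $\Y$. Any maximizer is an \textit{exact NPMLE}. A sequence $\hat F_n$ is an \textit{approximate NPMLE} if $\psi_n(\hat F_n)-\max_F\psi_n(F)\to0$. It is \textit{consistent} if $\|\hat F_n-F_Y\|_\infty\to0$. When we say that almost surely every approximate NPMLE has some property, one event of probability one serves for all such sequences.

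We locate a value by its mid-rank $\iota(y)=\{F_Y(y-)+F_Y(y)\}/2$. Let $\X$ be the closure of $\iota(\Y)$ in $[0,1]$, let $\pi_F$ be the image of $F$ under $\iota$, and put $\pi_0=\pi_{F_Y}$. Let $W$ be the $1$-Wasserstein distance, which metrizes weak convergence on $\X$.

\begin{proposition}[Ranks]\label{prop_rank}
We have $W(\pi_F,\pi_0)\le\|F-F_Y\|_\infty$. Moreover, $\|F_n-F_Y\|_\infty\to0$ if and only if $W(\pi_{F_n},\pi_0)\to0$.
\end{proposition}

\subsection{Phantom Respondents}

\begin{definition}[Phantom]\label{def_phantom}
Let $x\in\X$ and let $A\subseteq\Z$ be Borel. The pair $(x,A)$ is a phantom if, for every $\delta>0$, every $k\ge1$, and $P^k$-almost every $(z_1,\ldots,z_k)\in A^k$, there is a
\[
y\in S_{z_1}\cap\cdots\cap S_{z_k}\quad\text{with}\quad|\iota(y)-x|<\delta .
\]
\end{definition}

\textit{Implication 1}: An actual value $y$ agrees with the reports in $A_y=\{z:y\in S_z\}$, and $(\iota(y),A_y)$ is a phantom. A phantom remains one when $A$ is replaced by a Borel subset.

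\textit{Implication 2}: The set $A_y$ contains one answer to each question. A phantom may contain several. The reason is that $y$ may depend on the tuple in Definition~\ref{def_phantom}, and a typical tuple does not repeat a question when $Q$ has no atoms.

\subsection{The Relaxed Model}

The \textit{relaxed model} $\C$ is the closed convex hull of the pairs $(\delta_x,\one_A)$, where $(x,A)$ runs over the phantoms. Its elements $(\pi,p)$ consist of a distribution on $\X$ and a function $0\le p\le1$. The closure refers to $W$ in the first entry and the $L^2(P)$ norm in the second. For $f\in C(\X)$ and $w\in L^2(P)$, put
\[
\sigma(f,w)=\sup\bigl\{f(x)+P(w\one_A): (x,A)\text{ is a phantom}\bigr\}.
\]
By the Hahn--Banach theorem,
\begin{align}
(\pi,p)\in\C\quad\Longleftrightarrow\quad \pi f+P(wp)\le\sigma(f,w)\ \text{ for all }f,w.\label{eq_dual}
\end{align}
Both sides of the inequality are Lipschitz in $(f,w)$, so it is enough to check a countable dense set of pairs with bounded $w$. It follows from (\ref{eq_dual}) that $\C$ is compact when $L^2(P)$ carries its weak topology. By (\ref{eq_dual}) and Fubini's theorem, $\C$ contains $(\pi_F,p_F)$ for every distribution $F$ on $\Y$. Let $\C_2$ be the set of second entries of elements of $\C$.

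\begin{proposition}[Relaxed Optimum]\label{prop_opt}
There is a unique $p^*\in\C_2$ such that $p^*>0$ $P$-almost surely and
\begin{align}
P(p/p^*)\le1\quad\text{for all }p\in\C_2.\label{eq_opt}
\end{align}
\end{proposition}

By Fatou's lemma, it is enough to check (\ref{eq_opt}) for the indicators of phantoms. By Jensen's inequality, $P\log(p/p^*)\le0$ on $\C_2$. Thus $p^*$ maximizes the expected log-likelihood over the relaxed model, in a sense that needs no integrability. We fix a Borel version of $p^*$ with values in $(0,1]$ and define the set of optimal rank distributions
\[
\Pi^*=\{\pi:(\pi,p^*)\in\C\}.
\]
This set is nonempty, compact, convex, and nonrandom.

\section{Limits, Consistency Criteria, and Privacy Coverage}\label{sec_theory}

\subsection{Arbitrary Mechanisms}

\begin{theorem}[Limit of the NPMLE]\label{thm_limit}
For every mechanism and every $F_Y$, the following hold almost surely.
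\begin{enumerate}
\item[(a)] Every approximate NPMLE satisfies
\[
\frac1n\sum_{j=1}^n\bigl|\hat F_n(S_{Z_j})-p^*(Z_j)\bigr|\to0
\quad\text{and}\quad
\min_{\pi\in\Pi^*}W(\pi_{\hat F_n},\pi)\to0 .
\]
\item[(b)] For every $\pi\in\Pi^*$, some approximate NPMLE satisfies $W(\pi_{\hat F_n},\pi)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Consistency]\label{thm_cons}
For every mechanism and every $F_Y$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Pi^*=\{\pi_0\}$.
\item[(ii)] Almost surely, every approximate NPMLE is consistent.
\item[(iii)] Almost surely, whenever $k_n=o(n)$ nonempty Borel ranges are added to the first $n$ reports, every sequence of exact NPMLEs for the enlarged samples is consistent.
\end{enumerate}
If (i) fails, the events in (ii) and (iii) have probability zero. If $\pi_0\notin\Pi^*$, then almost surely every approximate NPMLE, and so every exact one, satisfies
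\[
\liminf_{n\to\infty}\|\hat F_n-F_Y\|_\infty\ge\min_{\pi\in\Pi^*}W(\pi_0,\pi)>0 .
\]
\end{theorem}

\begin{remark}[Interpretation of Theorem~\ref{thm_cons}]
The choice $k_n=0$ is allowed, so (i) gives the conclusion of~\cite[Thm.~7]{DD}. If (i) fails, the proof shows that $o(n)$ copies of a single half-line report, chosen in view of the sample, make the exact NPMLE inconsistent.
\end{remark}

\begin{remark}[Multi-Dimensional Data]
The proof of Theorem~\ref{thm_limit} applies to any standard Borel space $\Y$ and any Borel map $\iota$ into a compact metric space, with a countable base in place of the rational intervals. For $\Y=\R^p$, the embedding into the one-point compactification gives a criterion for weak consistency.
\end{remark}

\subsection{Mechanisms of Zero Entropy}

For a large class of mechanisms, the criterion can be stated without phantoms. Let $N_{n,M}$ be the number of distinct vectors $(\min\{I(T_j,y),M\})_{j\in[1:n]}$ as $y$ runs over $\Y$. When there are at most $m$ ranges, $N_{n,m}$ counts the nonempty cells in the common refinement of $n$ partitions.

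\vspace{0.1cm}
\noindent\textbf{Entropy condition}: $n^{-1}\E\log N_{n,M}\to0$ for every fixed $M$.

\vspace{0.1cm}
\noindent\textbf{Envelope condition}: For every half-line $H$ (open or closed, in either direction) and every $\eps>0$, there is a bounded Borel function $w$ on $\Z$ with
\[
\E\,w(T,I(T,y))\ge\one_H(y)\ \text{ for all }y\in\Y,
\qquad
\E\,w(Z)\le F_Y(H)+\eps .
\]

The second condition asks for a statistic whose mean is at least the probability of $H$ under every population, and nearly equals it under the true one.

\begin{theorem}[Zero Entropy]\label{thm_zero}
Suppose that the Entropy condition holds.
\begin{enumerate}
\item[(a)] We have $p^*=p_0$, and almost surely every approximate NPMLE satisfies $d(\hat F_n,F_Y)\to0$.
\item[(b)] Statements (i)--(iii) of Theorem~\ref{thm_cons} hold if and only if the Envelope condition holds.
\end{enumerate}
\end{theorem}

\begin{example}[VC Ranges]
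If all ranges belong to a VC class, the dual class is also VC~\cite{Assouad}. By Sauer's lemma, $N_{n,M}$ is then bounded by a polynomial in $nM$. So Theorem~\ref{thm_zero}(a) contains the consistency result of~\cite{VW} on standard Borel spaces.
\end{example}

\begin{example}[Finite Unions of Intervals]
Suppose that every range is a finite union of intervals, with no bound or moment condition on their number. Then $y\mapsto\min\{I(t,y),M\}$ is a step function with finitely many steps, say $k(t)$. For every $L$,
\[
N_{n,M}\le(nL+1)\,M^{\#\{j\le n:\,k(T_j)>L\}}.
\]
Hence $\limsup_n n^{-1}\E\log N_{n,M}\le\P(k(T)>L)\log M$, which tends to zero as $L\to\infty$. For all these mechanisms, the Envelope condition alone is necessary and sufficient for (i)--(iii).
\end{example}

For comparison we recall the hypotheses of~\cite[Thm.~7]{DD}, where $T\in\R^q$ and the $m$ ranges partition $\R$.

\vspace{0.1cm}
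\noindent\textbf{Resolvability condition}: The law of $T$ is absolutely continuous. Each point in the closure of $\Y$ has a neighborhood in which every interval $(a,b]$ can be written as $R_{t'}^{(\ell)}\setminus R_t^{(k)}$, with $R_t^{(k)}\subseteq R_{t'}^{(\ell)}$ and with $t,t'$ in the support of $Q$.

\vspace{0.1cm}
\noindent\textbf{Monotonicity condition}: For every distribution $F$ on $\R$, (a) $F(R_t^{(i)})$ is monotone in each coordinate of $t$, and (b) there are continuous nondecreasing $G^{(1)},\ldots,G^{(q)}$ on $[0,1]$ such that
$|F(R_t^{(i)})-F(R_s^{(i)})|\le|G^{(j)}(F(t^{(j)}))-G^{(j)}(F(s^{(j)}))|$
whenever $s$ and $t$ differ only in coordinate $j$.

\begin{proposition}\label{prop_source}
If $F_Y$ is continuous, Resolvability and Monotonicity imply the Entropy and Envelope conditions. The implication holds without part (a) of Monotonicity and without absolute continuity of the law of $T$.
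\end{proposition}

\subsection{Extension: Estimation of Individual Privacy Coverage}

The coverage $F_Y(S_{Z_j})$ of a respondent depends on the unknown population, and its natural estimate is $\hat F_n(S_{Z_j})$. By Theorem~\ref{thm_limit}(a) and the strong law, almost surely every approximate NPMLE satisfies
\begin{align}
\frac1n\sum_{j=1}^n\bigl|\hat F_n(S_{Z_j})-F_Y(S_{Z_j})\bigr|\to\theta,\qquad\text{where }\theta=P|p^*-p_0|.\label{eq_theta}
\end{align}
The next result shows that the Entropy condition is exactly what makes $\theta$ vanish. For a phantom $(x,A)$, let $a_A(t)=\#\{i:(t,i)\in A,\ p_0(t,i)>0\}$ be the number of answers it gives to the question $t$.

\begin{theorem}[Coverage Estimation]\label{thm_cover}
Suppose that $I$ takes values in $[1:m]$ with $2\le m<\infty$, and that almost surely every nonempty range of $T$ has positive $F_Y$-probability. Then, almost surely,
\begin{align}
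\frac1n\log N_{n,m}\to h,\qquad\text{where }h=\max_{(x,A)\text{ phantom}}\E\log^+a_A(T).\label{eq_h}
\end{align}
The Entropy condition, $h=0$, and $\theta=0$ are equivalent, and $\theta^2\le(m-1)h/\log m$. If every respondent is guaranteed a coverage of at least $\tau>0$, then also $\theta\ge\tau^2(e^h-1)$.
\end{theorem}

In this setting, the Entropy and Envelope conditions together are therefore necessary and sufficient for every approximate NPMLE to recover both the distribution function and the coverages.

\section{Case Study: A Ring Mechanism with a Cantor Window}\label{sec_case}

Let $\Y=[0,1]$, and let $F_Y$ have a positive density on $\Y$. Fix a closed, nowhere dense, $1$-periodic set $K\subset\R$ of positive Lebesgue measure. Let $T=(\xi,U,V)$ have independent entries, where $\xi$ is uniform on $[-1,1]$, $U$ has a positive density on $\R$, and $V$ has a density on $[0,1]$. If $\xi\le0$, the respondent is asked whether $Y\le U$. Otherwise the respondent is asked whether $Y\in K+V$. The threshold questions make the mechanism resolvable. Put $\kappa(y)=\P(y\in K+V)$.

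\begin{proposition}\label{prop_ring}
This mechanism violates the Entropy condition. There is a nonrandom distribution $F^*$ such that, almost surely, every approximate NPMLE converges weakly to $F^*$. We have $F^*=F_Y$ if and only if $\kappa$ is constant.
\end{proposition}

The proof shows that a phantom can agree with every negative answer to a window question, so in the limit the likelihood ignores those answers. The positive answers then favor the values at which $\kappa$ is large.

If $V$ is uniform, $\kappa$ is constant and the NPMLE is consistent despite positive entropy. Now choose $k\ge1$ for which the $k$-th Fourier coefficient of $\one_K$ is nonzero. Such a $k$ exists because $\one_K$ is not almost everywhere constant. If $V$ has density $1+\eps\cos(2\pi kv)$ with any $\eps\in(0,1)$, then $\kappa$ is not constant, and every exact NPMLE is inconsistent.

The two designs have the same ranges, the same likelihood function, and the same null sets. This proves the impossibility claim in Section~\ref{sec_intro}. It also shows that Monotonicity cannot simply be deleted from~\cite[Thm.~7]{DD}.

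\section{Related Literature}\label{sec_lit}

\textit{Censored and coarse data}. Consistency of the NPMLE was proved in~\cite{GW} for one or two thresholds and in~\cite{SY} for a random number of them. The closest results to ours are~\cite[Thm.~7]{DD} and the theorem on VC partitions in~\cite{VW}. The convergence in Theorem~\ref{thm_zero}(a) rests on a Glivenko--Cantelli argument of the kind used in~\cite{VW}. The main new points here are the converse statements and the description of the limit when the uniform law of large numbers fails. Identifiability is characterized in~\cite{WD} for finite domains and in~\cite{KMZ} for a Gaussian mean observed through a convex partition.

\textit{General likelihood theory}. The theorems of Wald~\cite{Wald}, Kiefer and Wolfowitz~\cite{KW}, and Pfanzagl~\cite{Pfanzagl} assume some continuity of the likelihood in the parameter, which arbitrary Borel ranges need not provide. Perlman~\cite{Perlman} and Hoffmann-J{\o}rgensen~\cite{HJ} studied consistency and accumulation points of approximate maximizers in abstract models, through suprema of sample log-likelihoods. Vapnik~\cite[Ch.~3]{Vapnik} relates a strict form of consistency to one-sided uniform convergence, for densities bounded away from zero. Our criterion involves no sample suprema. It is expressed by intersections of ranges and can be evaluated, as in Section~\ref{sec_case}.

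We use three standard devices from this area. The comparison of an estimator with a midpoint comes from~\cite{Pfanzagl,Geer}. Pairing an upper bound with a recovery sequence is the method of epi-convergence; see~\cite{Hess}. Inequality (\ref{eq_opt}) is the num\'eraire property, whose existence theory is known~\cite{Kardaras}; we include a short proof for our case.

\textit{Uniform laws and shattering}. Vapnik and Chervonenkis~\cite{VC71} characterized uniform convergence of frequencies by zero entropy. They~\cite{VC81} and Talagrand~\cite{Talagrand} showed that its failure is witnessed by a set whose finite samples are almost surely shattered. Phantoms are a one-sided, localized form of these witnesses, and (\ref{eq_h}) is a multi-label form of that relation between entropy and shattering. Lemma~\ref{lem_compact} adapts to empirical measures and $k$-tuples the fact that a weak-$*$ limit of independent sets of a graphon has independent support; see~\cite[Lemma~4 and Cor.~5]{HR}.

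\section{Conclusion and Further Remarks}\label{sec_con}

We have characterized when likelihood maximization recovers a population from range data, with no restriction on the shape of the ranges. When the entropy is zero, the answer is the Envelope condition. In general, it is given by the relaxed model.

Two questions are not settled here. First, if $\Pi^*$ contains $\pi_0$ together with other points, Theorem~\ref{thm_cons} rules out (ii) and (iii), but it does not say which points of $\Pi^*$ the unperturbed exact NPMLE approaches. Second, our results concern limits and give no rates of convergence.

\appendix

All sets and suprema below that are defined by quantifying over $y$ or $F$ arise by projecting Borel sets in standard Borel spaces. They are therefore universally measurable, and we work with completed measures.

\section*{Proof of Proposition~\ref{prop_rank}}

Since $\iota$ is nondecreasing, each set $\{\iota\le x\}$ is empty, all of $\R$, or a half-line. So the distribution functions of $\pi_F$ and $\pi_0$ differ by at most $\|F-F_Y\|_\infty$. Integrating over $[0,1]$ gives the inequality.

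Conversely, let $W(\pi_{F_n},\pi_0)\to0$. Let $H$ be $(-\infty,y]$ or $(-\infty,y)$, and put $c=F_Y(H)$. Both $F_Y(u-)$ and $F_Y(u)$ are at most $c$ for $u\in H$ and at least $c$ for $u\notin H$. Hence
\[
\{\iota<c\}\subseteq H\subseteq\{\iota\le c\},\qquad \{\iota=c\}=\{u:F_Y(u-)=F_Y(u)=c\}.
\]
The last set is an interval whose compact subintervals are $F_Y$-null, so $\pi_0\{c\}=0$. The portmanteau theorem gives $F_n(H)\to F_Y(H)$. Thus $F_n(y)\to F_Y(y)$ and $F_n(y-)\to F_Y(y-)$ for every $y$. As in the classical Glivenko--Cantelli theorem, a finite grid of quantiles makes the convergence uniform.

\section*{Proof of Proposition~\ref{prop_opt}}

The set $\C_2$ is convex and weakly compact. For $\eps>0$, the functional $p\mapsto P\log(p+\eps)$ is concave and norm continuous on $\C_2$, so it has a maximizer $p_\eps$. Differentiating in the direction of $p\in\C_2$ gives $P\{(p-p_\eps)/(p_\eps+\eps)\}\le0$, and so $P\{p/(p_\eps+\eps)\}\le1$.

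Let $p^*$ be a weak limit of $p_\eps$ along a sequence $\eps\downarrow0$. For fixed $p$ and $\delta>0$, the set $\{u\in\C_2:P\{p/(u+\delta)\}\le1\}$ is convex and norm closed, and it contains $p_\eps$ for $\eps\le\delta$. It therefore contains $p^*$. Let $\delta\downarrow0$. The choice $p=p_0$ shows that $p^*>0$ almost surely, and (\ref{eq_opt}) follows.

If $p'$ is another solution, then $P(p'/p^*+p^*/p')\le2$, which forces $p'=p^*$.

\section*{Proof of Theorem~\ref{thm_limit}}

We need three lemmas. Fix a countable algebra $\A$ that generates the Borel sets of $\Z$. For $k\ge1$ and an open interval $J$ with rational endpoints, put
\[
D_{k,J}=\{(z_1,\ldots,z_k):S_{z_1}\cap\cdots\cap S_{z_k}\cap\iota^{-1}(J)=\emptyset\}.
\]
We say that finite measures $\lambda_n$ converge \textit{regularly} to a finite measure $\lambda$ if $\lambda_n^k(E)\to\lambda^k(E)$ for every $k$ and every $E$ in the countable algebra generated by the $\A$-rectangles and the sets $D_{k,J}$.

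Almost surely, $P_n$ converges regularly to $P$. Indeed, $P_n^k(E)$ differs by $O(1/n)$ from a U-statistic with a bounded kernel, and such a statistic converges almost surely to its mean $P^k(E)$~\cite[Sec.~5.4]{Serfling}.

\begin{lemma}\label{lem_compact}
Let $\lambda_n$ converge regularly to a measure $\lambda$ that has the same null sets as $P$, and let $y_n\in\Y$. Every subsequence has a further subsequence along which
\[
\iota(y_n)\to x,\qquad \lambda_n(E\cap A_{y_n})\to\int_Eg\,d\lambda\quad\text{for all }E\in\A,
\]
where $0\le g\le1$ is Borel and $(x,\{g>0\})$ is a phantom.
\end{lemma}

\begin{proof}
Let $\mu_n$ be the restriction of $\lambda_n$ to $A_{y_n}$. By a diagonal argument, we may assume that $\iota(y_n)\to x$ and that $\mu_n(E)$ converges for all $E\in\A$. The limit is finitely additive and bounded by $\lambda$ on $\A$, hence countably additive. It extends to a measure $\mu\le\lambda$, with a density $0\le g\le1$.

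Let $D=D_{k,J}$ with $x\in J$. For large $n$ we have $\iota(y_n)\in J$, so $A_{y_n}^k$ is disjoint from $D$ and $\mu_n^k(D)=0$. Given $\eps>0$, choose a finite disjoint union $E$ of $\A$-rectangles with $\lambda^k(D\triangle E)<\eps$. Then
\[
\mu^k(D)\le\eps+\mu^k(E)=\eps+\lim_n\mu_n^k(E)\le\eps+\lim_n\lambda_n^k(E\setminus D)\le2\eps .
\]
Hence $\mu^k(D)=0$, that is, $P^k(D\cap\{g>0\}^k)=0$. This holds for all $k$ and all $J$ containing $x$, which is the phantom property.
\end{proof}

\begin{lemma}\label{lem_upper}
For $f\in C(\X)$ and bounded Borel $w$, almost surely
\[
\limsup_{n\to\infty}\,\sup_F\{\pi_Ff+P_n(wp_F)\}\le\sigma(f,w).
\]
\end{lemma}

\begin{proof}
Choose $\A$ to contain $\{w>r\}$ for all rational $r$, so that $w$ is a uniform limit of $\A$-simple functions. Fix an outcome for which $P_n$ converges regularly. The expression in braces is the $F$-average of $f(\iota(y))+P_n(w\one_{A_y})$. Let $y_n$ come within $1/n$ of the supremum of this function. Apply Lemma~\ref{lem_compact} along a subsequence that attains the upper limit. That limit equals
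\[
f(x)+P(wg)=\int_0^1\bigl\{f(x)+P(w\one_{\{g>s\}})\bigr\}\,ds\le\sigma(f,w),
\]
because each $(x,\{g>s\})$ is a phantom.
\end{proof}

\begin{lemma}\label{lem_recover}
Let $(\pi,p)\in\C$. Almost surely there are distributions $F_n$ on $\Y$ with $W(\pi_{F_n},\pi)\to0$ and $P_n(p-p_{F_n})_+\to0$.
\end{lemma}

\begin{proof}
For each $r\in\N$, choose a finite convex combination $(\pi',p')=\sum_l\alpha_l(\delta_{x_l},\one_{B_l})$ of phantoms with $W(\pi',\pi)+P|p'-p|<1/r$. Apply Definition~\ref{def_phantom} to every finite set of sample indices. Almost surely, for all $n$ and $l$, there is a $y_{n,l}$ with $|\iota(y_{n,l})-x_l|<1/r$ that lies in $S_{Z_j}$ for every $j\le n$ with $Z_j\in B_l$. If there is no such $j$, we use only that $x_l\in\X$.

The distribution $F_{n,r}=\sum_l\alpha_l\delta_{y_{n,l}}$ satisfies $p_{F_{n,r}}(Z_j)\ge p'(Z_j)$ for all $j\le n$. By the strong law,
\[
\limsup_{n\to\infty}\bigl\{W(\pi_{F_{n,r}},\pi)+P_n(p-p_{F_{n,r}})_+\bigr\}\le2/r .
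\]
Take $F_n=F_{n,r_n}$ with $r_n\to\infty$ slowly enough.
\end{proof}

\textit{Part (a).} Fix a countable dense set of pairs $(f,w)$ for (\ref{eq_dual}), with $w$ bounded and Borel. For $\eta\in\{1/2,1/3,\ldots\}$, put $E_\eta=\{p^*\ge\eta\}$. We work on an event of probability one on which:
\begin{itemize}
\item Lemma~\ref{lem_upper} holds for these pairs $(f,w)$ and for the pairs $(0,\one_{E_\eta}/p^*)$;
\item the strong law holds for the functions $wp^*$ and $\one_{E_\eta}$;
\item Lemma~\ref{lem_recover} provides $F_n$ such that $q_n=p_{F_n}$ satisfies $P_n(p^*-q_n)_+\to0$.
\end{itemize}

Let $\hat F_n$ be an approximate NPMLE and $\hat p_n=p_{\hat F_n}$. For large $n$, $\hat p_n$ is positive at all sample points. Comparing $\hat F_n$ with $(\hat F_n+F_n)/2$ gives
\begin{align}
\liminf_{n\to\infty}P_n\log\frac{2\hat p_n}{\hat p_n+q_n}\ge0 .\label{eq_basic}
\end{align}
The rest of the proof of (a) uses only (\ref{eq_basic}).

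For $a,b\in(0,1]$ and $c\in[0,1]$, the inequality $\log u\le u-1$ gives
\begin{align*}
\log\frac{2a}{a+c}\le\frac{a-c}{a+c}
&=\frac{a-b}{2b}-\frac{(a-b)^2}{2b(a+b)}+\frac{2a(b-c)}{(a+b)(a+c)}\\
&\le\frac{a-b}{2b}-\frac{(a-b)^2}{4}+\frac{2(b-c)_+}{b}.
\end{align*}
Use this on $E_\eta$ with $(a,b,c)=(\hat p_n,p^*,q_n)$. Off $E_\eta$, bound the logarithm by $1$. By (\ref{eq_opt}) we have $\sigma(0,\one_{E_\eta}/p^*)\le1$, so $\limsup_nP_n(\one_{E_\eta}\hat p_n/p^*)\le1$. Now (\ref{eq_basic}) yields
\[
\frac14\limsup_{n\to\infty}P_n\{\one_{E_\eta}(\hat p_n-p^*)^2\}\le\frac12\{1-P(E_\eta)\}+P(E_\eta^c).
\]
Thus $\limsup_nP_n(\hat p_n-p^*)^2\le7P(E_\eta^c)$. Letting $\eta\downarrow0$ proves $P_n|\hat p_n-p^*|\to0$.

Let $\pi$ be a limit point of $\pi_{\hat F_n}$. For each of the chosen pairs $(f,w)$, along the corresponding subsequence,
\[
\pi f+P(wp^*)=\lim\bigl\{\pi_{\hat F_n}f+P_n(w\hat p_n)\bigr\}\le\sigma(f,w).
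\]
So $\pi\in\Pi^*$ by (\ref{eq_dual}). The distributions on $\X$ form a compact space, and (a) follows.

\textit{Part (b).} For a fixed outcome, a diagonal argument shows that the set of limits of $\pi_{\hat F_n}$ over approximate NPMLEs is closed. Since $\Pi^*$ is separable, it suffices to treat one $\pi\in\Pi^*$.

Take $F_n$ from Lemma~\ref{lem_recover} for $(\pi,p^*)$, and put $q_n=p_{F_n}$. Let $\hat F_n$ be exact NPMLEs, and put $s_n=(1-q_n/\hat p_n)_+$ at the sample points. Considering separately the cases $\hat p_n<\eta/2$ and $\hat p_n\ge\eta/2$, we find
\[
s_n\le\one_{E_\eta^c}+\frac2\eta|\hat p_n-p^*|+\frac2\eta(\hat p_n-q_n)_+ .
\]
By (a) and the choice of $F_n$, it follows that $b_n=P_ns_n\to0$. Put $\eps_n=\max\{b_n,1/n\}$ and $\tilde F_n=(1-\eps_n)F_n+\eps_n\hat F_n$. At every sample point,
\[
p_{\tilde F_n}/\hat p_n\ge(1-s_n)+s_n\eps_n\ge\eps_n^{s_n},
\]
by the weighted inequality of arithmetic and geometric means. Therefore
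\[
\psi_n(\tilde F_n)-\psi_n(\hat F_n)\ge b_n\log\eps_n\ge\eps_n\log\eps_n\to0 .
\]
So $\tilde F_n$ is an approximate NPMLE, and $W(\pi_{\tilde F_n},\pi)\to0$.

\section*{Proof of Theorem~\ref{thm_cons}}

The assertions about (ii) and the final inequality follow from Theorem~\ref{thm_limit} and Proposition~\ref{prop_rank}.

Assume (i), and let $\hat F_n$ be exact NPMLEs for enlarged samples. Compare $\hat F_n$ with $(\hat F_n+F_n)/2$ as before. Each added range contributes at most $\log2$ to the log-likelihood ratio, so
\[
P_n\log\frac{2\hat p_n}{\hat p_n+q_n}\ge-\frac{k_n}{n}\log2 .
\]
Thus (\ref{eq_basic}) holds, and with it the conclusion of Theorem~\ref{thm_limit}(a). This proves (iii).

Now suppose that (i) fails. By Theorem~\ref{thm_limit}(b) and Proposition~\ref{prop_rank}, almost surely there are an approximate NPMLE $\tilde F_n$, a $\delta>0$, and half-lines $H_n$ with $\tilde F_n(H_n)\ge F_Y(H_n)+2\delta$ for large $n$. Put $\gamma_n=\max_F\psi_n(F)-\psi_n(\tilde F_n)$, and add $k_n=1+\lceil n\sqrt{\gamma_n}\rceil=o(n)$ copies of $H_n\cap\Y$ to the sample. Any exact NPMLE $\hat F_n$ for the enlarged sample satisfies
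\[
k_n\log\hat F_n(H_n)\ge k_n\log\tilde F_n(H_n)-n\gamma_n .
\]
Hence $\hat F_n(H_n)\ge e^{-\sqrt{\gamma_n}}\tilde F_n(H_n)\ge F_Y(H_n)+\delta$ for large $n$. So the event in (iii) has probability zero.

\section*{Proof of Theorem~\ref{thm_zero}}

\textit{Part (a).} Let $(x,A)$ be a phantom, and let $a_{A,M}(t)$ be the number of labels $i\le M$ counted in $a_A(t)$. Fix a nonempty finite set $L$ of sample indices and labels $(i_j)_{j\in L}$. Since $P$ has density $p_0$, Definition~\ref{def_phantom} shows that the following event is null: all $(T_j,i_j)$ with $j\in L$ lie in $A\cap\{p_0>0\}$, while $\bigcap_{j\in L}R_{T_j}^{(i_j)}$ is empty. There are countably many such events. So almost surely every combination of the answers of $A$ is given by some actual value, and
\begin{align}
\log N_{n,M}\ge\sum_{j=1}^n\log^+a_{A,M}(T_j)\quad\text{for all }n.\label{eq_count}
\end{align}
Taking expectations, the Entropy condition forces $a_{A,M}(T)\le1$ almost surely for every $M$. Hence $P(\one_A/p_0)=\E\,a_A(T)\le1$ for all phantoms. Since $p_0\in\C_2$, uniqueness in Proposition~\ref{prop_opt} gives $p^*=p_0$.

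Next, put $E_M=\{(t,i):i<M,\ p_0(t,i)\ge1/M\}$ and $u_F=\one_{E_M}\min\{1,p_F/p_0\}$. At each $z$, $u_F(z)$ is an $M$-Lipschitz function of $(\one_{E_M}p_F)(z)$ that vanishes at zero. Let $\zeta_j$ be independent random signs. Symmetrization, the contraction inequality~\cite[Thm.~4.12]{LT}, linearity in $F$, and the sub-Gaussian bound for a finite maximum give
\begin{align*}
\E\sup_F|(P_n-P)u_F|
&\le4M\,\E\sup_{y\in\Y}\Bigl|\frac1n\sum_{j=1}^n\zeta_j\one_{E_M\cap A_y}(Z_j)\Bigr|\\
&\le4M\sqrt{2\,\E\log(2N_{n,M})/n}\to0 .
\end{align*}
The bounded differences inequality and the Borel--Cantelli lemma show that $\sup_F|(P_n-P)u_F|\to0$ almost surely, for every $M$. Both $p_F$ and $p_0$ are probability densities with respect to $\nu$, so
\[
\tfrac12d(F,F_Y)=P(1-p_F/p_0)_+\le P(E_M^c)+P(\one_{E_M}-u_F).
\]
Finally, $0\le P_n(\one_{E_M}-u_{\hat F_n})\le M P_n|p_{\hat F_n}-p_0|\to0$ by Theorem~\ref{thm_limit}(a). Therefore $\limsup_nd(\hat F_n,F_Y)\le2P(E_M^c)$, and we let $M\to\infty$.

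\textit{Part (b).} We use the following duality.

\begin{lemma}\label{lem_stable}
The Envelope condition holds if and only if, for all sequences $F_l$ of distributions on $\Y$,
\begin{align}
d(F_l,F_Y)\to0\quad\Longrightarrow\quad\|F_l-F_Y\|_\infty\to0 .\label{eq_stable}
\end{align}
\end{lemma}

\begin{proof}
Under the Envelope condition,
\[
F_l(H)\le\int wp_{F_l}\,d\nu\le F_Y(H)+\eps+\|w\|_\infty\,d(F_l,F_Y).
\]
Applying this to $H$ and to its complement gives $F_l(H)\to F_Y(H)$ for every half-line. The convergence is then uniform, as in the proof of Proposition~\ref{prop_rank}.

Conversely, assume (\ref{eq_stable}) and fix $H$ and $\eps$. The point $(p_0,F_Y(H)+\eps)$ lies outside the closure of the convex set $\{(p_F,F(H))\}\subseteq L^1(\nu)\times\R$. Since $\nu$ is $\sigma$-finite, the Hahn--Banach theorem gives a bounded Borel $v$ and a $\beta\in\R$ with
\[
c=\sup_F\Bigl\{\beta F(H)-\int vp_F\,d\nu\Bigr\}<\beta\{F_Y(H)+\eps\}-Pv .
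\]
The choice $F=F_Y$ shows that $\beta>0$, so we may take $\beta=1$. The choices $F=\delta_y$ show that $w=v+c$ satisfies the first requirement of the Envelope condition. The strict inequality gives the second.
\end{proof}

If (\ref{eq_stable}) holds, part (a) gives statement (ii) of Theorem~\ref{thm_cons}. If it fails, Proposition~\ref{prop_rank} and compactness give $F_l$ with $d(F_l,F_Y)\to0$ and $\pi_{F_l}\to\pi\neq\pi_0$. Since $P(p_{F_l}-p_0)^2\le d(F_l,F_Y)$, we obtain $(\pi,p_0)\in\C$. As $p^*=p_0$, this means $\pi\in\Pi^*$, and (i) fails.

\section*{Proof of Proposition~\ref{prop_source}}

Apply part (b) of Monotonicity to $F=\delta_y$. Changing $t^{(j)}$ without changing $\one_{y\le t^{(j)}}$ leaves $I(t,y)$ unchanged. Changing one coordinate at a time, we conclude that
\[
I(t,y)=\phi_y(\one_{y\le t^{(1)}},\ldots,\one_{y\le t^{(q)}})
\]
for some map $\phi_y:\{0,1\}^q\to[1:m]$. For $|y|<L$, this map can be read off from the questions $t\in\{-L,L\}^q$, so it is a Borel function of $y$. There are $m^{2^q}$ possible maps, and hence $N_{n,M}\le m^{2^q}(nq+1)$. This proves the Entropy condition.

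It remains to verify (\ref{eq_stable}). For $B\subseteq[1:q]$, put $t_B=\min_{j\in B}t^{(j)}$, with $t_\emptyset=\infty$. The multilinear expansion of a Boolean function gives bounded Borel functions $c_{i,B}$ with
\[
\one_{y\in R_t^{(i)}}=\sum_Bc_{i,B}(y)\,\one_{y\le t_B}.
\]
Let $d(F_l,F_Y)\to0$. By Helly's selection theorem, any subsequence has a further subsequence with the following two properties. First, $F_l$ converges everywhere to a nondecreasing function $F_\infty:\R\to[0,1]$. Second, each function $x\mapsto\int_{y\le x}c_{i,B}\,d(F_l-F_Y)$ converges everywhere on $(-\infty,\infty]$ to a function $\Phi_{i,B}$ of bounded variation. Along this subsequence,
\[
(F_l-F_Y)(R_t^{(i)})\to\Lambda_i(t)=\sum_B\Phi_{i,B}(t_B)\quad\text{for every }t,
\]
and $\Lambda_i=0$ $Q$-almost everywhere, because $d(F_l,F_Y)\to0$.

Let $\Gamma$ be the countable additive group generated by the one-sided jumps of the functions $\Phi_{i,B}$. Any $t$ in the support of $Q$ is a limit of points $s$ with $\Lambda_i(s)=0$. Along a subsequence of these points, each $\Phi_{i,B}(s_B)$ tends to the value, the left limit, or the right limit of $\Phi_{i,B}$ at $t_B$. Therefore $\Lambda_i(t)\in\Gamma$.

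Put $\Delta=F_\infty-F_Y$. By Resolvability, each point in the support of $F_Y$ lies in an open interval $J$ such that
\[
\Delta(b)-\Delta(a)=\Lambda_\ell(t')-\Lambda_k(t)\in\Gamma\quad\text{for all }a<b\text{ in }J.
\]
So $\Delta$ takes countably many values on $J$. Since $F_Y$ is continuous, $\Delta(x-)\le\Delta(x)\le\Delta(x+)$ for all $x$. If $a<b$ and $\Delta(a)>c>\Delta(b)$, the point $x=\sup\{u\in[a,b]:\Delta(u)\ge c\}$ therefore satisfies $\Delta(x)=c$. Any decrease on $J$ would thus produce uncountably many values, so $\Delta$ is nondecreasing on $J$.

Outside its support, $F_Y$ is locally constant. Hence $\Delta$ is locally nondecreasing everywhere, and so nondecreasing on $\R$. But $\Delta(-\infty)\ge0\ge\Delta(\infty)$, so $\Delta=0$. Since $F_Y$ is continuous, the pointwise convergence $F_l\to F_Y$ is uniform. The initial subsequence was arbitrary, which proves (\ref{eq_stable}).

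\section*{Proof of Theorem~\ref{thm_cover}}

For now, let $h$ denote the supremum in (\ref{eq_h}). Apply (\ref{eq_count}) and the strong law to a maximizing sequence of phantoms. This gives $\liminf_nn^{-1}\log N_{n,m}\ge h$ almost surely.

For the reverse inequality, choose successively finer partitions $\mathcal P_r$ of $\T$, with at most $r$ blocks, that generate the Borel sets. Let $\A$ contain $B\times\{i\}$ for all blocks $B$ and labels $i$. Let $\lambda$ be the restriction of $\nu$ to $\{p_0>0\}$, and put
\[
\lambda_n=\frac1n\sum_{j=1}^n\ \sum_{i:\,p_0(T_j,i)>0}\delta_{(T_j,i)} .
\]
The measure $\lambda$ is finite and has the same null sets as $P$. The strong law for U-statistics, applied to the $T_j$, shows that $\lambda_n$ converges regularly to $\lambda$ almost surely. Fix an outcome for which this holds, the frequency of each block $B$ tends to $Q(B)$, and all nonempty ranges of all $T_j$ have positive probability. Let $\bar h=\limsup_nn^{-1}\log N_{n,m}$.

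For $y\in\Y$, form the table that counts the indices $j\le n$ according to the $\mathcal P_r$-block of $T_j$ and the label $I(T_j,y)$. Let $h_{n,r}(y)$ be the conditional Shannon entropy of the label given the block in this table. The number of label vectors with the same table is a product of multinomial coefficients, which is at most $\exp\{nh_{n,r}(y)\}$. For $r_n=\lfloor\sqrt n\rfloor$, there are at most $(n+1)^{mr_n}=e^{o(n)}$ tables. Hence there are $y_n$ with
\[
h_{n,r}(y_n)\ge h_{n,r_n}(y_n)\ge n^{-1}\log N_{n,m}-o(1)\quad\text{for all }r\le r_n .
\]

Apply Lemma~\ref{lem_compact} along a subsequence that attains $\bar h$, and set $g=0$ where $p_0=0$. A range containing $y_n$ is nonempty, so it has positive probability. Therefore $\lambda_n((B\times\{i\})\cap A_{y_n})$ is exactly the relative frequency of $(B,i)$ in the table of $y_n$. It converges to $\int_Bg(t,i)\,dQ(t)$. Summing over $i$ shows that $g(T,\cdot)$ is almost surely a probability vector. Writing $\Ent$ for Shannon entropy, we obtain for each fixed $r$
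\[
\E\,\Ent\bigl(\E[g(T,\cdot)\mid\mathcal P_r]\bigr)\ge\bar h .
\]
Martingale convergence gives $\E\,\Ent(g(T,\cdot))\ge\bar h$. The phantom with $A=\{g>0\}$ therefore satisfies
\begin{align}
a_A(T)\ge1\text{ almost surely},\qquad\E\log a_A(T)\ge\bar h .\label{eq_full}
\end{align}
So $\bar h\le h$. This proves (\ref{eq_h}), and it shows that some phantom satisfies (\ref{eq_full}) with $\bar h=h$. Since $0\le n^{-1}\log N_{n,m}\le\log m$ and $N_{n,M}\le N_{n,m}$, the Entropy condition is equivalent to $h=0$.

For this phantom, Jensen's inequality and (\ref{eq_opt}) give
\[
e^h\le\E\,a_A(T)=P\frac{\one_A}{p_0}\le1+P\Bigl(\frac1{p_0}-\frac1{p^*}\Bigr)_+\le1+P\frac{|p^*-p_0|}{p_0^2}.
\]
Thus $\theta=0$ implies $h=0$. If $p_0\ge\tau$ $P$-almost surely, the same display gives $\theta\ge\tau^2(e^h-1)$.

Finally, put $c_m=(m-1)/\log m$. Concavity of the logarithm gives $a\le1+c_m\log^+a$ for $0\le a\le m$. Hence $P(\one_A/p_0)\le1+c_mh$ for all phantoms, and Fatou's lemma gives $P(p^*/p_0)\le1+c_mh$. Also $P(p_0/p^*)\le1$ by (\ref{eq_opt}). Therefore
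\[
\theta^2\le P\frac{(p^*-p_0)^2}{p^*p_0}=P\frac{p^*}{p_0}+P\frac{p_0}{p^*}-2\le c_mh .
\]
In particular, $h=0$ implies $\theta=0$.

\section*{Proof of Proposition~\ref{prop_ring}}

Here $\iota=F_Y$ is a homeomorphism of $[0,1]$, so we identify $\iota(y)$ with $y$ and $\pi_F$ with $F$. Let $O$ be the set of reports that answer a window question negatively. We first show that
\begin{align}
(y,A)\text{ is a phantom}\quad\Longleftrightarrow\quad A\subseteq A_y\cup O\text{ up to a $P$-null set}.\label{eq_ringph}
\end{align}

If $(y,A)$ is a phantom, the case $k=1$ shows that $y$ lies in the closure of $S_z$ for almost every $z\in A$. For $z\notin O$, the range $S_z$ is closed, except possibly for a missing threshold endpoint. That endpoint almost surely differs from $y$. This proves one implication.

For the other, consider finitely many reports in $A_y\cup O$. Outside a null set, each threshold report contains a neighborhood of $y$ in $[0,1]$. Also, by the Lebesgue density theorem and the absolute continuity of $V$, the point $y$ is a density point of every positively answered window $K+v$. So the intersection of these ranges with any neighborhood of $y$ in $[0,1]$ has positive Lebesgue measure.

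To include the reports in $O$, it suffices by induction and Fubini's theorem to prove the following: if $C\subseteq[0,1]$ has positive measure, so does $C\setminus(K+v)$ for almost every $v$. Let $C'$ be the support of Lebesgue measure restricted to $C$. If $C\setminus(K+v)$ is null, then $C'\subseteq K+v$, because $K$ is closed. Let $B$ be the closed set of all $v$ with $C'\subseteq K+v$, so that $C'-B\subseteq K$. By Steinhaus' theorem, the difference set of two sets of positive measure contains an interval. As $K$ contains no interval, $B$ is null. This proves (\ref{eq_ringph}).

Put $\bar p_F=\int\one_{A_y\cup O}\,dF(y)$, which equals $1$ on $O$ and $p_F$ elsewhere. By (\ref{eq_dual}) and (\ref{eq_ringph}), $(F,\bar p_F)\in\C$. Since $U$ and $V$ have densities, $\nu(A_y\triangle A_{y'})\to0$ as $y'\to y$. For bounded Borel $w\ge0$, the function $f(y)=-P(w\one_{A_y\cup O})$ is therefore continuous, and $\sigma(f,w)=0$ by (\ref{eq_ringph}). It follows from (\ref{eq_dual}) that every $(F,p)\in\C$ satisfies $p\le\bar p_F$ almost surely.

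If $F\in\Pi^*$, then $p^*\le\bar p_F$ and $P(\bar p_F/p^*)\le1$, so $p^*=\bar p_F$. The values of $\bar p_F$ on the threshold reports determine $F$. Hence $\Pi^*$ consists of one distribution $F^*$, and Theorem~\ref{thm_limit} gives the convergence. Moreover, $p^*=1>p_0$ almost surely on $O$, and $P(O)>0$. By Theorem~\ref{thm_zero}(a), the Entropy condition fails.

By Proposition~\ref{prop_opt} and (\ref{eq_ringph}), we have $F^*=F_Y$ if and only if $P(\one_{A_y\cup O}/\bar p_{F_Y})\le1$ for all $y$. Almost surely all nonempty ranges have positive probability, so
\begin{align*}
P\frac{\one_{A_y\cup O}}{\bar p_{F_Y}}=P(O)+\nu(A_y\setminus O)
&=\frac{1-\E\kappa(Y)}2+\frac12+\frac{\kappa(y)}2\\
&=1+\frac{\kappa(y)-\E\kappa(Y)}2 .
\end{align*}
The function $\kappa$ is continuous and $F_Y$ has full support. Hence $\kappa\le\E\kappa(Y)$ everywhere if and only if $\kappa$ is constant.

\end{document}
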